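# High-dimensional isotropic chaos and synchronization of Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

On a least-squares problem, two runs of SGD that see the same minibatches merge whenever the step size is stable. We ask whether Muon does the same. In isotropic matrix-valued linear regression, with batch size proportional to width, we derive and prove deterministic equations for the angle between the errors of two such runs. With noiseless labels the errors become orthogonal at every learning rate, from any positive initial angle. This holds for exact orthogonalization and for bounded Lipschitz substitutes. With noisy labels the answer depends on the shape of the weight matrix. When the batch exceeds the smaller width, rectangular matrices synchronize below a critical learning rate. Square matrices never synchronize: their stationary squared distance is $\exp(-(c+o(1))/h)$ at small learning rate $h$, with an explicit constant $c$.

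## 1. Introduction

Small perturbations of a neural network can lead to very different trained weights, even when the order of the data is fixed [7, 13]. Non-convexity is a natural explanation, but an optimizer that processes gradients nonlinearly may cause such sensitivity by itself.

Muon [6] is such an optimizer, since it replaces each matrix gradient by an approximation of its polar factor. Wang, Paquette and Agarwala [15] introduced a matrix-valued regression model for studying it in high dimensions. In one experiment [15, Appendix B], they start Muon from two different matrices of equal risk and find essentially the same loss curve. This suggests a question: *if the two runs also share their data, do they reach the same weights?* The risk is a quadratic of condition number one, so any separation is due to the optimizer.

We answer this question for Muon without momentum. The two runs are coupled through the correlation between the orthogonalizations of two gradients that have the same features and correlated residuals. This correlation is always a nonlinear function of the residual correlation, which forces chaos when labels are noiseless. We compute it for the polar map and show that it has a logarithmic singularity for square matrices.

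The closest theory concerns a single run. Paquette et al. [10] derive deterministic risk dynamics with anisotropy and momentum, and prove them for a ridge-regularized polar map. Our equation for the risk is the isotropic, momentum-free form of theirs, and we do not claim it as new. Xie [16] uses a Hermite expansion under Gaussian matrix noise to show that orthogonalization adds variance. The surrogate analyzed there evaluates the nonlinear part on the noise alone, so two stable surrogate runs with common noise merge. Amplification of perturbations has been observed in a language model trained with Muon [8]. Detecting chaos from the slope of a correlation map is familiar from random networks [11], as is the Hermite expansion of such maps [3]. To our knowledge, the two-run dynamics of Muon and its dependence on shape have not been derived before.

Sections 2 and 3 set up the model and the algorithms. Section 4 states the results and Section 5 discusses their scope. The proofs are in Appendices A–C.

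## 2. Preliminaries

We use the model of [15] with Gaussian features, and allow label noise of level $\sigma\ge0$. Write $m=N_{\rm out}$ and $n=N_{\rm in}$. A sample consists of independent $u\sim N(0,I_m)$, $v\sim N(0,I_n)$ and $e\sim N(0,1)$, and has label $u^\top W^\star v+\sigma e$. With $\Delta=W-W^\star$, the excess risk is $\mathscr R(W)=\frac12\|\Delta\|_F^2$. The gradient on a batch of size $B$ is

$$G(\Delta)=\frac1B\sum_{i=1}^B z_iu_iv_i^\top,\qquad z_i=u_i^\top\Delta v_i-\sigma e_i.$$

We work in the batch-fan proportional regime
$$B\to\infty,\qquad n/B\to\phi\in(0,\infty),\qquad m/B\to\psi\in(0,\infty).$$

The matrices with columns $u_i$ and $v_i$ are $U$ and $V$. The operator norm is $\|\cdot\|$, and $c,C$ denote positive constants independent of $B$.

## 3. Optimization algorithms

Throughout, two runs $W_t,W_t'$ use the **same fresh batch, including labels, at each step**.

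### 3.1. SGD

For $W_{t+1}=W_t-\eta G(\Delta_t)$, the labels cancel from $W_t-W_t'$. By [15, Theorem 1], each step multiplies $\mathbb E\|W_t-W_t'\|_F^2$ by
$$1-2\eta+\eta^2\big(B+3+mn+2(m+n)\big)/B.$$
This is also the contraction factor of the noiseless risk. Hence mean-square stable SGD always synchronizes.

### 3.2. Muon

For a singular value decomposition $G=\sum_js_jl_jr_j^\top$, define

$$\mathcal O(G)=\sum_j f\!\left(\frac{\sqrt B\,s_j}{\|G\|_F}\right)l_jr_j^\top,\qquad W_{t+1}=W_t-\frac hB\,\mathcal O(G(\Delta_t)),$$

with $\mathcal O(0)=0$. Here $h>0$ is fixed, and $f$ is odd with $0<f\le1$ on $(0,\infty)$. We allow two cases.

- **Exact Muon:** $f=\operatorname{sgn}$, so that $\mathcal O$ is the polar map.
- **Soft Muon:** $f$ is Lipschitz. An example is $f(s)=s/\sqrt{s^2+\varrho}$, the kind of ridge used in [10] to model finitely many Newton–Schulz steps.

The factor $\sqrt B$ keeps the arguments of $f$ of order one. It prevents the degeneration to normalized SGD found in [15].

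## 4. Main results

We track
$$Q_t=\|\Delta_t\|_F^2,\qquad Q_t'=\|\Delta_t'\|_F^2,\qquad \delta_t=1-\frac{\langle\Delta_t,\Delta_t'\rangle}{\sqrt{Q_tQ_t'}}.$$
When the risks agree, $\|W_t-W_t'\|_F^2=2Q_t\delta_t$. Thus $\delta=0$ means equal weights, and $\delta=1$ means orthogonal errors.

The initial errors are deterministic and have operator norm $O(B^{-1/2})$. We assume that
$$Q_0,Q_0'\to Q(0)>0,\qquad \delta_0\to\delta(0)\in(0,1].$$
After rescaling and conditioning, this covers Gaussian or orthogonal initializations with a Gaussian teacher.

The dynamics is expressed through gradients whose residuals are independent of the features. Let $(g_i,g_i')$ be i.i.d. standard normal pairs with correlation $q$, independent of $U,V$. Set $\hat G=B^{-1}\sum g_iu_iv_i^\top$ and $\hat G'=B^{-1}\sum g_i'u_iv_i^\top$, and define

$$\mathscr D_B=\frac B{mn}\mathbb E\langle\hat G,\mathcal O(\hat G)\rangle,\qquad \mathscr V_B(q)=\frac1B\mathbb E\langle\mathcal O(\hat G),\mathcal O(\hat G')\rangle .$$

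Let $\mathscr D$ and $\mathscr V$ be their limits. For exact Muon these are given in Theorem 4. For soft Muon, our statements hold along every subsequence on which the limits exist, and Lemma 7 shows that every sequence has such a subsequence. Put
$$\Psi(\epsilon)=1-\mathscr V(1-\epsilon)/\mathscr V(1).$$

**Theorem 1 (Joint dynamics of two runs).** *At step $t=\lfloor B\tau\rfloor$, the triple $(Q_t,Q_t',\delta_t)$ converges in probability to $(Q(\tau),Q(\tau),\delta(\tau))$, uniformly for $\tau$ in bounded intervals, where*

$$\dot Q=-\frac{2h\mathscr D\,Q}{\sqrt{Q+\sigma^2}}+h^2\mathscr V(1),\qquad \dot\delta=\frac{h^2\mathscr V(1)}{Q}\big(\Psi(\theta\delta)-\delta\big),\qquad\theta=\frac{Q}{Q+\sigma^2}.\tag{1}$$

The first equation has a unique positive equilibrium $Q_\infty$, which attracts all positive solutions. The quantity $\theta$ is the fraction of the residual variance that is caused by the error in the weights. In the noiseless model of [15], it equals one at every learning rate.

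**Theorem 2 (Complete decorrelation with noiseless labels).** *Let $\sigma=0$. For exact or soft Muon, all $\phi,\psi,h>0$ and every $\delta(0)\in(0,1]$, we have $\delta(\tau)\to1$ exponentially fast.*

*Consequently, if $K$ runs share their data and every pair satisfies the initial assumptions, then their average $\bar W$ satisfies*
$$\lim_{\tau\to\infty}\ \lim_{B\to\infty}\mathscr R(\bar W_{\lfloor B\tau\rfloor})=\frac1K\cdot\frac{Q_\infty}2,$$
*where the inner limit is in probability.*

Averaging slightly perturbed copies of one run therefore divides the risk floor by $K$, without any new data.

**Remark 3.** Normalized SGD corresponds formally to a linear $f$, which is unbounded and outside our assumptions. It gives $\Psi(\epsilon)=\epsilon$, for which (1) conserves the angle when $\sigma=0$. The degenerate limit in [15] is thus the marginal case. Saturation of $f$ is enough to cause decorrelation, and no discontinuity is needed.

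We next compute the kernels of exact Muon. For a standard normal $g$, let $\mu(x)=\mathbb E\frac{x^2g^2}{1+x^2g^2}$. For $\lambda>0$, let $x=x(\lambda)>0$ be the unique solution of

$$\lambda^2x^2=(\phi-\mu(x))(\psi-\mu(x)),\qquad\mu(x)<\min(\phi,\psi).\tag{2}$$

For a standard normal pair $(g,g')$ with correlation $q$, put $x'=x(\lambda')$, $\alpha=\arctan(xg)$ and $\alpha'=\arctan(x'g')$. Define
$$a=\mathbb E[\sin\alpha\cos\alpha\,\sin\alpha'\cos\alpha'],\qquad b=\mathbb E[\sin^2\alpha\,\sin^2\alpha'].$$

**Theorem 4 (Correlation of two polar factors).** *For exact Muon, $\mathscr V(1)=\min(\phi,\psi,1)$, and*

$$\mathscr V(q)=\frac4{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{xx'\,a}{(\phi-b)(\psi-b)-a^2}\,d\lambda\,d\lambda',\qquad\mathscr D=\frac2{\pi\phi\psi}\int_0^\infty\mu(x(\lambda))\,d\lambda.\tag{3}$$

*The double integral is the limit of the integrals over $[\beta,1/\beta]^2$ as $\beta\downarrow0$.*

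With label noise, the stationary value $\theta_\infty$ increases from $0$ to $1$ with the learning rate, according to

$$h=\frac{2\sigma\mathscr D}{\mathscr V(1)}\cdot\frac{\theta_\infty}{\sqrt{1-\theta_\infty}}.\tag{4}$$

At small $h$, the two runs see almost the same residuals. Whether this is enough to merge them depends on the shape of the matrix.

**Theorem 5 (Synchronization with noisy labels).** *Let $\sigma>0$. Then $\delta(\tau)$ converges to the largest root $\delta_\infty\in[0,1]$ of $\delta=\Psi(\theta_\infty\delta)$, for every $\delta(0)\in(0,1]$. For exact Muon the following hold.*

*(i) **Rectangular matrices:** $\phi\ne\psi$ and $\min(\phi,\psi)<1$. Then $\delta_\infty=0$ if and only if $h\le h_c$. The threshold $h_c\in(0,\infty)$ is given by (4) at $\theta_\infty=\mathscr V(1)/\mathscr V'(1)$. For fixed $\phi<1$, it tends to $0$ as $\psi\to\phi$.*

*(ii) **Square matrices:** $\phi=\psi<1$. Then $\delta_\infty>0$ for every $h>0$. Define $\gamma>0$ by $\mu(\gamma)=\phi$, and let $J=\mathbb E[\gamma^2/(1+\gamma^2g^2)^2]$. As $h\downarrow0$,*
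$$\delta_\infty=\exp\left(-(1+o(1))\frac{\pi^2\sigma\mathscr D}{4Jh}\right).$$

*(iii) **Small batches:** $\min(\phi,\psi)>1$. Then $\delta_\infty>0$ for every $h>0$, and $\delta_\infty\asymp h$ as $h\downarrow0$.*

*Soft Muon has a threshold $h_c\in(0,\infty)$, given by the formula in (i), for all $\phi,\psi$.*

The three cases come from three behaviors of $\Psi$ as $\epsilon\downarrow0$:

$$\text{(i)}\ \ \Psi(\epsilon)\asymp\epsilon,\qquad\text{(ii)}\ \ \Psi(\epsilon)\sim\frac{8J}{\pi^2\phi}\,\epsilon\log\frac1\epsilon,\qquad\text{(iii)}\ \ \Psi(\epsilon)\asymp\sqrt\epsilon.\tag{5}$$

In (i), the singular values of the gradient stay away from zero. In (iii), every residual whose sign differs between the runs changes the update by order one. Case (ii) is a collective effect, to which all scales of small singular values contribute equally. It resembles Anderson's orthogonality catastrophe [1], with $\arctan(\gamma g)$ in the role of the scattering phase shift.

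## 5. Discussion

The risk equation in (1) is smooth in $h$ and has the same form for every shape. Loss curves therefore show no sign of the transition in Theorem 5. Softening the polar map restores synchronization at small learning rates if the labels are noisy, but not if they are noiseless.

The speed of separation also depends on shape. Start (1) at $Q_\infty$, with $\delta_\infty>0$. By (5), the time to grow from a small $\delta(0)$ to $\delta_\infty/2$ has order $\log(1/\delta(0))$ in case (i) and $\log\log(1/\delta(0))$ in case (ii). It is bounded in case (iii).

Our results take $B\to\infty$ first. Thus initial perturbations are arbitrarily small but fixed, and synchronization means that the limiting distance tends to zero. We do not treat momentum or anisotropy, and Theorem 5 does not classify exact Muon on the boundary $\min(\phi,\psi)=1$. A natural next step is a two-run version of the anisotropic equations in [10].

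## Appendix A. The kernels

We use four standard facts.

- **(F1)** Let $X$ be $k\times\ell$ with i.i.d. $N(0,K)$ rows, where $K\succ0$ and $k\ge\ell$. If $k\ge\ell+2$, then $\mathbb E(X^\top X)^{-1}=K^{-1}/(k-\ell-1)$. If $K=I$, all singular values lie within $\sqrt\ell+y$ of $\sqrt k$ with probability at least $1-2e^{-y^2/2}$ [4].
- **(F2)** For polynomials of bounded degree in Gaussian variables, the $L^p$ norms with $1\le p<\infty$ are comparable, with constants independent of dimension [5].
- **(F3)** For $K,K'\succeq0$, the quantity $\|K^{1/2}-K'^{1/2}\|_F^2$ is at most the nuclear norm of $K-K'$ [12].
- **(F4)** An $m\times n$ matrix martingale started at zero, with increments of norm at most $r$, has norm at least $y$ at step $t$ with probability at most $(m+n)e^{-y^2/(8tr^2)}$ [14].

Almost surely $\hat G$ has rank $N=\min(m,n,B)$. Given $V$ and $g$, its rows are i.i.d. Gaussian with covariance $B^{-2}V\operatorname{diag}(g_i^2)V^\top$. Applying Chebyshev's inequality to the rows and then to the trace of this covariance gives

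$$\mathbb P\big(cB\le\|\hat G\|_F^2\le CB\big)=1-O(1/B).\tag{6}$$

**Lemma 6 (Continuity of the update).** *For $0<\rho<1$,*
$$\mathbb E\,\#\{j\le N:s_j(\hat G)\le\rho\}\le C(B\rho^{2/7}+1).\tag{7}$$
*If a random matrix $G$ has rank at most $N$ and $\mathbb E\|G-\hat G\|_F^2\le\beta B$, then*
$$\mathbb E\|\mathcal O(G)-\mathcal O(\hat G)\|_F^2\le C(\beta^{1/8}B+1).\tag{8}$$

**Proof.** Set $y=\rho^{2/7}$, $k=\lceil yB\rceil+1$ and $\ell=N-2k$. We may assume $\ell\ge1$, since otherwise (7) is trivial. By Markov's inequality, the set $I=\{i:|g_i|\ge y^2\}$ has at least $B-k$ elements with probability at least $1-y$.

Let $G_1$ consist of the first $\ell$ columns of $\hat G$. On this event, two applications of (F1) give
$$\mathbb E\big[\operatorname{Tr}(G_1^\top G_1)^{-1}\mid g\big]\le\frac{B^2\ell}{y^4(m-\ell-1)(|I|-\ell-1)}\le By^{-6}.$$
Since $s_j(\hat G)\ge s_j(G_1)$, the left side of (7) is at most $2k+By+B\rho^2y^{-6}$. This proves (7).

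For (8), assume $\beta<1$ and first take the polar map. Let $(s_j,l_j,r_j)$ be the singular triples of $\hat G$. Put
$$H=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad y_j=\frac{(l_j,r_j)}{\sqrt2},$$
$$d_j^2=\|(H-s_j)y_j\|^2=\tfrac12\|(G-\hat G)r_j\|^2+\tfrac12\|(G-\hat G)^\top l_j\|^2.$$
For real $\lambda$ we have $1-\operatorname{sgn}\lambda\le2\min\{1,(\lambda-s_j)^2/s_j^2\}$. Therefore

$$\|\mathcal O(G)-\mathcal O(\hat G)\|_F^2\le2\sum_{j\le N}\big(1-y_j^\top\operatorname{sgn}(H)y_j\big)\le4\sum_{j\le N}\min\{1,d_j^2/s_j^2\}.\tag{9}$$

Now use $\sum d_j^2\le\|G-\hat G\|_F^2$, and apply (7) with $\rho=\beta^{7/16}$.

For Lipschitz $f$, the map $H\mapsto f(H)$ on symmetric matrices is Lipschitz in Frobenius norm, as one sees by expanding in the two eigenbases. Since $f$ is odd, applying this to the normalized block matrices gives

$$\|\mathcal O(G)-\mathcal O(\hat G)\|_F^2\le CB\,\|G-\hat G\|_F^2/\|\hat G\|_F^2.\tag{10}$$

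Together with (6) and $\|\mathcal O\|_F^2\le N$, this proves (8). ∎

**Lemma 7 (Saturation forces nonlinearity).** *We have $c\le\mathscr D_B\le C$. Every sequence of dimensions has a subsequence on which $\mathscr D_B$ converges and $\mathscr V_B$ converges uniformly on $[-1,1]$. Every limit has the form*
$$\mathscr V(q)=\sum_{k\ \rm odd}\omega_kq^k,\qquad\omega_k\ge0,\qquad\sum_{k\ge3}\omega_k>0.$$

**Proof.** Write $\hat O=\mathcal O(\hat G)$. The upper bound on $\mathscr D_B$ follows from Cauchy–Schwarz. By (6) and (7), with probability at least $1/2$, at least $N/2$ of the numbers $\sqrt Bs_j/\|\hat G\|_F$ lie in a fixed compact subset of $(0,\infty)$ and $\|\hat G\|_F^2\ge cB$. On that set $f$ is bounded below, which gives the lower bound.

Condition on $U,V$ and expand the odd function $g\mapsto\hat O$ in Hermite polynomials. This gives $\mathscr V_B(q)=\sum_{k\text{ odd}}\omega_{k,B}q^k$, with nonnegative weights of total mass at most one. Since $\mathbb E\|\hat G-\hat G'\|_F^2=2(1-q)mn/B$, (8) yields

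$$\mathscr V_B(1)-\mathscr V_B(q)=\frac1{2B}\mathbb E\|\mathcal O(\hat G)-\mathcal O(\hat G')\|_F^2\le C\big((1-q)^{1/8}+B^{-1}\big).\tag{11}$$

Taking $q=1-1/K$ gives $\sum_{k>K}\omega_{k,B}\le C(K^{-1/8}+B^{-1})$. Hence the weights converge in $\ell^1$ along subsequences.

Finally, set $p(y)=\mathbb E[u_1^\top\hat Ov_1\mid g_1=y]/\sqrt{mn}$. This function is odd and satisfies $|p|\le1$. Its first Hermite coefficient is $p_1=\mathscr D_B\sqrt{mn}/B\ge c$.

Let $C_k(U,V)$ be the coefficient in $\hat O$ of the $k$th normalized Hermite polynomial of $g_1$. The $k$th coefficient of $p$ is $p_k=\mathbb E[u_1^\top C_kv_1]/\sqrt{mn}$. Cauchy–Schwarz and exchangeability of the $B$ samples give $p_k^2\le\mathbb E\|C_k\|_F^2\le\omega_{k,B}$. Thus
$$\sum_{k\ge3}\omega_{k,B}\ge\mathbb E\big(p(g)-p_1g\big)^2\ge\mathbb E(c|g|-1)_+^2>0.\qquad∎$$

## Appendix B. Joint dynamics

### B.1. The mean update

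The mean update has Frobenius norm of order one, whereas a single update has norm of order $\sqrt B$. Estimate (8) is therefore too coarse to identify the mean. We first rewrite the mean by integrating by parts along the rotations that preserve all residuals. Similar calculations on level sets are used for mean forces [2]. Here the method avoids differentiating $\mathcal O$.

Fix $L>1$. Call $\Delta$ *admissible* if $L^{-1}\le\|\Delta\|_F\le L$ and $\|\Delta\|\le B^{-1/2}\log B$. Constants may depend on $L$. Put
$$\zeta_i=u_i^\top\Delta v_i,\qquad\tilde G=\frac1B\sum_i\zeta_iu_iv_i^\top,\qquad O=\mathcal O(G(\Delta)).$$

**Lemma 8 (Integration by parts at fixed residuals).** *For admissible $\Delta$ and deterministic $X$, we have $\mathbb E\langle X,O\rangle^2\le C\|X\|_F^2$ and*

$$\left\|\mathbb EO-\frac{B}{(m-1)\|\Delta\|_F^2}\,\mathbb E\big[(\Delta\tilde G^\top-\tilde G\Delta^\top)O\big]\right\|_F\le C\|\Delta\|.\tag{12}$$

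**Proof.** Rescale $(\Delta,\sigma)$ and $X$ so that $\|\Delta\|_F=\|X\|_F=1$. Let $\kappa=\|\Delta\|$, so that $cB^{-1/2}\le\kappa\le CB^{-1/2}\log B$. Write $\operatorname{sk}Y=(Y-Y^\top)/2$, and define
$$w_i=\Delta v_i,\quad Y_i=u_iw_i^\top,\quad S_i=\operatorname{sk}Y_i,\quad\Gamma_{ij}=\langle S_i,S_j\rangle,\quad M=\tfrac2{m-1}\Gamma-I.$$

*Step 1: the Gram matrix.* The vectors $A_i=\sqrt{2/(m-1)}\,S_i$ are i.i.d. Their second-moment operator $\Sigma$ has trace one. For skew $E$ we have $\mathbb E\langle E,S_i\rangle^2=\|E\Delta\|_F^2$, so $\|\Sigma\|\le C\kappa^2/B$. It follows that $\mathbb EM_{12}^2=\operatorname{Tr}\Sigma^2\le C\kappa^2/B$. Also
$$M_{11}=\frac{\|u_1\|^2\|w_1\|^2-\zeta_1^2}{m-1}-1,$$
so $\mathbb EM_{11}^2\le C\kappa^2$.

Counting closed walks of length four, the expected fourth-power trace of the off-diagonal part of $M$ is at most $B^4\operatorname{Tr}\Sigma^4+2B^3\mathbb EM_{12}^4$. That of the diagonal part is $B\,\mathbb EM_{11}^4$. By (F2), $\mathbb E\operatorname{Tr}M^4\le CB\kappa^4$. A second use of (F2) gives

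$$\mathbb P(\operatorname{Tr}M^4>1/32)\le C_pB^{-p}\quad\text{for every }p.\tag{13}$$

Conditionally on sample 1, the terms $M_{1j}\zeta_j$ with $j\ne1$ are i.i.d. Moreover $\|\mathbb E\zeta_2A_2\|_F^2\le\|\Sigma\|$. Hence

$$\mathbb E\|M\zeta\|^2\le2B\big(\mathbb EM_{11}^2\zeta_1^2+B\,\mathbb EM_{12}^2\zeta_2^2+B^2\|\Sigma\|^2\big)\le CB\kappa^2.\tag{14}$$

Let $\chi\in[0,1]$ be a fixed smooth function of $\operatorname{Tr}M^4$ that equals one below $1/32$ and zero above $1/16$. On its support, $\|\Gamma^{-1}\|\le4/(m-1)$.

*Step 2: a divergence identity.* Replace $U$ by $PU$, where $P$ is an independent Haar orthogonal matrix, and condition on everything except $P$. By equivariance, $O=P\,\Phi(\zeta(P))$ for a measurable function $\Phi$ with $\|\Phi\|\le1$.

We may treat $\Phi$ as smooth. Indeed, its mollifications obey the same norm bound and converge almost everywhere. The map $P\mapsto\zeta$ is a submersion on the support of $\chi$, so null sets pull back to null sets there. The identities below contain no derivative of $\Phi$, and so they pass to the limit.

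For skew $E$, let $D_E$ denote differentiation along $e^{sE}P$ at $s=0$. The divergence of a smooth skew-valued field $\mathcal A$ is the trace of the linear map $E\mapsto D_E\mathcal A$. It has Haar mean zero. We have $D_EY_i=EY_i$ and $D_E\zeta_i=-\langle E,S_i\rangle$. Define
$$Y=OX^\top,\qquad\mathbf c=\Gamma^{-1}\big(\langle S_j,Y\rangle\big)_j,\qquad Z=Y-\sum_j\mathbf c_jY_j,\qquad\mathcal A=\operatorname{sk}Z.$$
Then $\mathcal A$ is the projection of $\operatorname{sk}Y$ orthogonal to all the $S_j$. In particular $\|\mathcal A\|_F\le1$ and $\mathbf c^\top\Gamma\mathbf c\le1$. Hence $\|\mathbf c\|\le CB^{-1/2}$ on the support of $\chi$.

If $E$ is orthogonal to all the $S_j$, then $D_EY=EY$, and so $\langle E,D_E\mathcal A\rangle=\operatorname{Tr}(E^\top EZ)$. Over an orthonormal basis of all skew matrices, $\sum E^\top E=\frac{m-1}2I$. In the remaining directions, differentiating $\langle S_i,\mathcal A\rangle=0$ gives $\langle S_i,D_{S_j}\mathcal A\rangle=-\langle S_jY_i,\mathcal A\rangle$. Therefore

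$$\operatorname{div}\mathcal A=\frac{m-1}2\big(\langle X,O\rangle-\mathbf c\cdot\zeta\big)-\sum_{i,j}(\Gamma^{-1})_{ij}\Big(\operatorname{Tr}(S_i^\top S_jZ)+\langle S_jY_i,\mathcal A\rangle\Big).\tag{15}$$

*Step 3: the remainder.* The bounds in this step hold in every fixed $L^p$, on the support of $\chi$. Gaussian concentration gives
$$\|U\|\lesssim\sqrt B,\qquad\|\Delta V\|\lesssim\kappa\sqrt B,\qquad\max_i\|w_i\|\lesssim1.$$
Thus $\|Z\|_F\le1+\|U\|\|\mathbf c\|\max_i\|w_i\|\lesssim1$.

The matrices $\sum(\Gamma^{-1})_{ij}S_i^\top S_j$ and $\sum(\Gamma^{-1})_{ij}S_jY_i$ are each combinations of at most four terms of the form
$$F\big(\Gamma^{-1}\circ K^\top K'\big)F'^\top,\qquad\{F,K\}=\{F',K'\}=\{U,\Delta V\},$$
where $\circ$ is the entrywise product. Write $|K|_{\rm col}$ for the largest column norm. Cauchy–Schwarz gives $\|\Gamma^{-1}\circ K^\top K'\|\le\|\Gamma^{-1}\|\,|K|_{\rm col}|K'|_{\rm col}$. Each term therefore has Frobenius norm at most
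$$\big(\|F\|\,|K|_{\rm col}\big)\,\|\Gamma^{-1}\|\,\big(|K'|_{\rm col}\|F'\|_F\big)\lesssim\kappa B\cdot B^{-1}\cdot B.$$
So the sum in (15) is $\lesssim\kappa B$.

*Step 4: conclusion.* Terms containing $1-\chi$ or $D_{\mathcal A}\chi$ have polynomially bounded second moments and vanish outside the event in (13). They are negligible. Thus $\mathbb E\operatorname{div}(\chi\mathcal A)=0$ gives
$$\big|\mathbb E\langle X,O\rangle-\mathbb E[\chi\,\mathbf c\cdot\zeta]\big|\le C\kappa.$$
Moreover,
$$\mathbf c\cdot\zeta+\mathbf c\cdot M\zeta=\frac2{m-1}\sum_j\zeta_j\langle S_j,Y\rangle=\frac B{m-1}\big\langle X,(\Delta\tilde G^\top-\tilde G\Delta^\top)O\big\rangle.$$
By (14), $\mathbb E\chi|\mathbf c\cdot M\zeta|\le C\kappa$. Taking the supremum over $X$ proves (12).

For the second moment, set $y=\langle X,O\rangle$ and use $\mathbb E\operatorname{div}(y\chi\mathcal A)=0$. Since $\mathcal A$ is orthogonal to the $S_j$, we have $|D_{\mathcal A}y|=|\operatorname{Tr}(\mathcal AY)|\le1$. Also $\chi\,\mathbf c\cdot\zeta$ is bounded in $L^2$. Hence (15) gives $\mathbb Ey^2\le C(\mathbb Ey^2)^{1/2}+o(1)$, so $\mathbb Ey^2\le C$. ∎

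**Lemma 9 (One step of two runs).** *Let $\Delta,\Delta'$ be admissible, with updates $O,O'$ computed on the same batch. Put $\nu^2=\|\Delta\|_F^2+\sigma^2$, define $\nu'$ likewise, and let $q=(\langle\Delta,\Delta'\rangle+\sigma^2)/(\nu\nu')$. Then, uniformly in $\Delta$ and $\Delta'$,*
$$\|\mathbb EO\|\le C\|\Delta\|,\qquad\|\mathbb EO-\mathscr D_B\Delta/\nu\|_F\to0,\qquad B^{-1}\mathbb E\langle O,O'\rangle-\mathscr V_B(q)\to0.$$

**Proof.** For a unit vector $y$,
$$\mathbb E\|\tilde Gy\|^2\le\|\Delta y\|^2+B^{-1}\mathbb E\big[\zeta_1^2\|u_1\|^2(v_1^\top y)^2\big]\le C.$$
The same bound holds for $\tilde G^\top$. The first claim now follows from (12) and $\|O\|\le1$.

For the other claims, we couple the batch to one with independent residuals. Let $\kappa=B^{-1/2}\log B$. Write $[\Delta v_i,\Delta'v_i]=E_iT_i$, where $E_i$ is an $m\times2$ isometry and $T_i\succeq0$. Take independent $\hat u_i\sim N(0,I_m)$ and $\xi_i\sim N(0,I_2)$, and set
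$$u_i=\hat u_i+E_i(\xi_i-E_i^\top\hat u_i).$$
Then $u_i$ is standard Gaussian and independent of $v_i$, and $(\zeta_i,\zeta_i')^\top=T_i\xi_i$.

Let $K=\mathbb ET_i^2$ be the Gram matrix of $\Delta,\Delta'$. Define
$$(\hat\zeta_i,\hat\zeta_i')^\top=K^{1/2}\xi_i,\qquad g_i=(\hat\zeta_i-\sigma e_i)/\nu,\qquad g_i'=(\hat\zeta_i'-\sigma e_i)/\nu'.$$
The pairs $(g_i,g_i')$ have correlation $q$ and are independent of $(\hat U,V)$. Build $\hat G,\hat G'$ from these variables. Put $\hat O=\mathcal O(\hat G)$ and $\tilde G_0=B^{-1}\sum\hat\zeta_i\hat u_iv_i^\top$.

The entries of $T_i^2$ have variance at most $C\kappa^2$, so (F3) gives $\mathbb E\|T_i-K^{1/2}\|_F^4\le C\kappa^2$. Also $u_i-\hat u_i$ has bounded moments. The i.i.d. matrices $(z_iu_i-\nu g_i\hat u_i)v_i^\top$ therefore have mean $\Delta$ and mean squared Frobenius norm at most $C\kappa B^2$. The same argument applies without the label noise, so
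$$\mathbb E\|G-\nu\hat G\|_F^2+\mathbb E\|\tilde G-\tilde G_0\|_F^2\le C\kappa B.$$
By scale invariance and (8), $\mathbb E\|O-\hat O\|_F^2\le C\kappa^{1/8}B$, and likewise for the second run. This proves the third claim.

Since $\mathbb E\|\tilde G_0\|^2\le C\log B$, replacing $(\tilde G,O)$ by $(\tilde G_0,\hat O)$ in the second expectation of (12) costs at most
$$C\kappa\,\mathbb E\big(\|\tilde G-\tilde G_0\|_F+\|\tilde G_0\|\,\|O-\hat O\|_F\big)\le C\kappa^{17/16}\sqrt{B\log B}\to0.$$
Gaussian conditioning gives $\mathbb E[\tilde G_0\mid\hat U,V,g]=\|\Delta\|_F^2\hat G/\nu$. Invariance under left and right orthogonal maps gives $\mathbb E\hat G_{ij}\hat O_{kl}=\mathbf 1_{i=k}\mathbf 1_{j=l}\,\mathscr D_B/B$. Hence
$$\mathbb E\big[(\Delta\hat G^\top-\hat G\Delta^\top)\hat O\big]=(m-1)\mathscr D_B\Delta/B,$$
which proves the second claim. ∎

### B.2. Proof of Theorem 1

Fix a horizon $T$. Choose $L$ so that $(L^{-2},L^2)$ contains $Q(0)$ and $Q_\infty$. Stop the process when either error ceases to be admissible.

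The martingale part of $\Delta_t$ has increments of norm at most $2h/B$. By (F4), a union bound and Lemma 9, with probability tending to one,
$$\|\Delta_t\|\le C\sqrt{\frac{\log B}B}+\frac CB\sum_{s<t}\|\Delta_s\|$$
for all $t\le TB$ up to and including the stopping time. Gronwall's inequality gives $\|\Delta_t\|\le C_T\sqrt{\log B/B}$, and likewise for $\Delta_t'$. So the operator norm condition does not cause the stop.

Let $P_t=\langle\Delta_t,\Delta_t'\rangle$. Its increment is
$$-\frac hB\big(\langle\Delta_t,O_t'\rangle+\langle\Delta_t',O_t\rangle\big)+\frac{h^2}{B^2}\langle O_t,O_t'\rangle.$$
By Lemma 8, its conditional second moment is at most $CB^{-2}$. By Lemmas 7 and 9, its conditional mean is
$$\frac1B\Big(-h\mathscr D\,(1/\nu_t+1/\nu_t')\,P_t+h^2\mathscr V(q_t)+o(1)\Big).$$
Taking the two runs equal gives the corresponding statements for $Q_t$ and $Q_t'$.

Doob's inequality shows that the martingale parts of $(Q_t,Q_t',P_t)$ vanish uniformly. The drift is bounded and continuous. Hence the stopped paths are tight, and every limit solves the corresponding differential equations up to the stop.

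The equations for $Q$ and $Q'$ are identical and locally Lipschitz. Their common solution stays between $Q(0)$ and $Q_\infty$, so with probability tending to one there is no stop before time $T$. Substituting $P=Q(1-\delta)$ and $q=1-\theta\delta$ gives (1).

The equation for $\delta$ is locally Lipschitz on $(0,2)$, because $\mathscr V$ is analytic on $(-1,1)$. Since $0\le\Psi\le1$ on $[0,1]$, its solution stays in $(0,1]$. The limit is therefore unique. ∎

### B.3. Proof of Theorem 2

Let $r=1-\delta\in[0,1)$, and note that $\theta=1$. By (1) and Lemma 7,
$$\dot r=\frac{h^2}Q\sum_{k\ge3}\omega_k(r^k-r)\le-\frac{h^2}Q\Big(\sum_{k\ge3}\omega_k\Big)\,r(1-r^2).$$
Since $Q$ is bounded and $r(0)<1$, the cosine $r$ decays exponentially. For $K$ runs, expand $\frac12\|K^{-1}\sum_j\Delta^{(j)}\|_F^2$ and apply this to each pair. ∎

## Appendix C. Exact Muon and the role of shape

### C.1. Proof of Theorem 4

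We apply the leave-one-out method [9] to a product of two resolvents. Define
$$\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad Y_i=\frac1{\sqrt B}\begin{pmatrix}u_i&0\\0&v_i\end{pmatrix},\qquad H=\sum_ig_iY_i\Omega Y_i^\top=\begin{pmatrix}0&\hat G\\-\hat G^\top&0\end{pmatrix}.$$
The resolvent $R=(\lambda+H)^{-1}$ has norm at most $1/\lambda$. Its diagonal blocks are positive definite. Its upper right block is $-A_\lambda$, where $A_\lambda=\hat G(\lambda^2+\hat G^\top\hat G)^{-1}$. Primes denote the same objects for $(g',\lambda')$. With $\Pi_1,\Pi_2$ the two block projections, put
$$x_k=B^{-1}\mathbb E\operatorname{Tr}(\Pi_kR),\qquad\ell_k=B^{-1}\mathbb E\operatorname{Tr}(\Pi_kR\,\Pi_2R'^\top).$$
In particular $\ell_1=B^{-1}\mathbb E\langle A_\lambda,A'_{\lambda'}\rangle$. These numbers are bounded. Pass to a subsequence on which they all converge, keep the same names for the limits, and set $x=\sqrt{x_1x_2}$.

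Let $R_i$ be the resolvent with sample $i$ omitted. Removing a sample changes each normalized trace above by at most $C/B$, because it changes the matrix by a term of bounded rank and bounded norm. The traces therefore concentrate, by the Efron–Stein inequality. The variance formula for Gaussian quadratic forms then gives, in probability,
$$Y_i^\top R_iY_i\to X:=\operatorname{diag}(x_1,x_2),\qquad Y_i^\top R_i\Pi_2R_i'^\top Y_i\to\operatorname{diag}(\ell_1,\ell_2).$$

The Woodbury identity gives
$$R=R_i-R_iY_iT_iY_i^\top R_i,\qquad HR=\sum_iY_iT_iY_i^\top R_i,\qquad T_i=(I+g_i\Omega Y_i^\top R_iY_i)^{-1}g_i\Omega.$$
We also have $T_i=g_i\Omega-g_i^2\Omega Y_i^\top RY_i\Omega$, so $T_i$ is bounded in every $L^p$. This justifies passing to the limit in the expectations below. Writing $g=g_i$, the limit of $T_i$ is
$$T=\frac1{1+x^2g^2}\begin{pmatrix}x_2g^2&g\\-g&x_1g^2\end{pmatrix}.$$

Taking block traces in $\lambda R+HR=I$ yields

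$$\lambda x_1=\psi-\mu(x),\qquad\lambda x_2=\phi-\mu(x).\tag{16}$$

These equations force $x>0$ and imply (2). The solution of (2) is unique, because its left side increases in $x$ and its right side decreases.

Next multiply $\lambda R+HR=I$ on the right by $\Pi_2R'^\top$ and take block traces. Using $Y_i^\top R'=(I-Y_i^\top R_i'Y_iT_i')Y_i^\top R_i'$, we get
$$\lambda\ell_k+\mathbb E\big[T\operatorname{diag}(\ell_1,\ell_2)(I-T'^\top X')\big]_{kk}=\mathbf 1_{k=2}\,x_2'.$$
By (16), this system reads
$$(\psi-b)\ell_1=x_1x_1'\,\frac a{xx'}\,\ell_2,\qquad(\phi-b)\ell_2=x_2x_2'\Big(1+\frac a{xx'}\,\ell_1\Big).$$
We have the trigonometric identity

$$\mu(x)+\mu(x')-2(b\pm a)=\mathbb E\sin^2(\alpha\mp\alpha').\tag{17}$$

It implies $b+|a|<\min(\phi,\psi)$. The system is therefore nonsingular, and
$$\ell_1=\frac{xx'a}{(\phi-b)(\psi-b)-a^2}.$$
This value does not depend on the subsequence.

Finally, $\mathcal O(\hat G)=\frac2\pi\int_0^\infty A_\lambda\,d\lambda$. Restricting the integral to $[\beta,1/\beta]$ changes the image of a singular value $s>0$ by at most $\min(1,\beta/s)+\beta s$. By (7) and $\mathbb E\|\hat G\|_F^2\le CB$, the mean squared Frobenius error, divided by $B$, vanishes as $B\to\infty$ and then $\beta\to0$. Bounded convergence on $[\beta,1/\beta]^2$ now proves the formula for $\mathscr V$.

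The formula for $\mathscr D$ follows in the same way from $B^{-1}\mathbb E\langle\hat G,A_\lambda\rangle\to\psi-\lambda x_1=\mu(x)$. Lastly, $\mathscr V_B(1)=N/B$. ∎

### C.2. Behavior of the kernel near $q=1$

We prove (5). Write $\epsilon=1-q\le1/2$, and recall the identity in (11).

**Rectangular matrices.** Transposition does not change $\mathscr V$, so assume $\phi<\min(\psi,1)$. Choose $y>0$ with $\mathbb P(|g|\ge y)>\phi$. Apply (F1) to the columns of $V$ with $|g_i|\ge y$. This shows that the row covariance of $\hat G$ is at least $cI/B$ with probability tending to one. Since $\psi>\phi$, a second application gives $s_N(\hat G)\ge c$ with probability tending to one.

Now (9) yields $\Psi(\epsilon)\le C\epsilon$. For soft Muon the same bound follows from (6) and (10), for all $\phi,\psi$. In both cases Lemma 7 gives
$$1<\Psi'(0)=\frac{\sum_kk\omega_k}{\sum_k\omega_k}<\infty.$$

**Square matrices.** Here $\lambda x=\phi-\mu(x)$. Thus $x(\lambda)$ is smooth up to $\lambda=0$, with $x(0)=\gamma$ and $x\le\min(\gamma,\phi/\lambda)$. The product $\lambda x$ is increasing in $\lambda$. By (17),
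$$D_q:=\phi-b-a=\tfrac12(\lambda x+\lambda'x')+\tfrac12\mathbb E\sin^2(\alpha-\alpha').$$
Since $a$ is odd in $q$ and $b$ is even, the integrand in (3) equals $\frac12xx'(D_q^{-1}-D_{-q}^{-1})$. Therefore

$$\mathscr V(1)-\mathscr V(q)=\frac2{\pi^2}\iint xx'\left(\frac{D_q-D_1}{D_1D_q}+\frac{D_{-1}-D_{-q}}{D_{-1}D_{-q}}\right)d\lambda\,d\lambda'.\tag{18}$$

Gaussian interpolation gives
$$\partial_qD_q=-\mathbb E\,\frac{xx'\cos2(\alpha-\alpha')}{(1+x^2g^2)(1+x'^2g'^2)}.$$
This is bounded in absolute value by $xx'$, and it tends to $-J$ as $(\lambda,\lambda',q)\to(0,0,1)$.

Fix a small $\beta>0$ and put $y=\lambda+\lambda'$. On $y\ge\beta$, all denominators in (18) are bounded below. Since $x$ is square integrable, this region contributes at most $C_\beta\epsilon$. On $y<\beta$ and for $q$ near one, $D_{-q}$ and $D_{-1}$ are close to $\frac12\mathbb E\sin^2(2\arctan\gamma g)>0$. The second fraction thus contributes at most $C\epsilon$ there.

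For the first fraction, note that at $q=1$ we have $\mathbb E\sin^2(\alpha-\alpha')\le(x-x')^2\le Cy^2$. Hence, with relative errors that vanish uniformly on $y<\beta$ as $\beta,\epsilon\to0$,
$$xx'\sim\gamma^2,\qquad D_1\sim\gamma y/2,\qquad D_q-D_1\sim J\epsilon.$$
Up to the same relative error, its contribution is
$$\frac{2\gamma^2}{\pi^2}\int_0^\beta\frac{J\epsilon\;y\,dy}{(\gamma y/2)(\gamma y/2+J\epsilon)}=\frac{8J}{\pi^2}\,\epsilon\log\Big(1+\frac{\gamma\beta}{2J\epsilon}\Big).$$
Let $\epsilon\to0$ and then $\beta\to0$, and divide by $\mathscr V(1)=\phi$. This gives (5)(ii).

**Small batches.** By (F1), we may restrict to the event that all singular values of $U$ and $V$ lie in $[c\sqrt B,C\sqrt B]$.

For the upper bound, write $\hat G'/q=\hat G+q^{-1}\sqrt{1-q^2}\,\hat G''$, where $\hat G''$ has fresh Gaussian weights. Apply (9) with $G=\hat G'/q$. We have $\mathbb E[d_j^2\mid U,V,g]\le C\epsilon$. Also $s_j(\hat G)$ is at least $c$ times the $j$th largest $|g_i|$. Hence
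$$\Psi(\epsilon)\le C\,\mathbb E\min(1,\epsilon/g^2)\le C\sqrt\epsilon.$$

For the lower bound, let $y_i$ be the $i$th column of $V(V^\top V)^{-1}$, so that $\hat Gy_i=g_iu_i/B$. We have $\hat G^\top\hat G\succeq cB^{-1}g_i^2v_iv_i^\top$. Operator monotonicity of the square root gives
$$\hat G^\top\mathcal O(\hat G)=(\hat G^\top\hat G)^{1/2}\succeq cB^{-1}|g_i|\,v_iv_i^\top.$$
Evaluating at $y_i$ shows that $\operatorname{sgn}(g_i)\,u_i^\top\mathcal O(\hat G)y_i\ge c$. The same holds for $\hat G'$. Considering only diagonal entries, we obtain
$$c\,\#\{i:g_ig_i'<0\}\le\big\|U^\top\big(\mathcal O(\hat G)-\mathcal O(\hat G')\big)V(V^\top V)^{-1}\big\|_F^2\le C\|\mathcal O(\hat G)-\mathcal O(\hat G')\|_F^2.$$
Since $\mathbb P(gg'<0)=\arccos(q)/\pi\ge c\sqrt\epsilon$, this proves (5)(iii). ∎

### C.3. Proof of Theorem 5

By Lemma 7, $\Psi$ is strictly concave on $[0,1]$, with $\Psi(0)=0$ and $\Psi(1)=1$. Thus $k(\epsilon)=\Psi(\epsilon)/\epsilon$ decreases strictly from $\Psi'(0)\in(1,\infty]$ to $1$. A positive root of $\delta=\Psi(\theta_\infty\delta)$ exists exactly when $\theta_\infty\Psi'(0)>1$, and it is then unique.

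Equation (1) can be written as
$$\frac d{d\tau}\log\delta=\frac{h^2\mathscr V(1)}Q\big(\theta\,k(\theta\delta)-1\big),$$
where $Q\to Q_\infty$ and $\theta\to\theta_\infty$. Fix $\beta>0$. For large $\tau$, the right side is at most $-c$ when $\delta\ge\delta_\infty+\beta$, and at least $c$ when $0<\delta\le\delta_\infty-\beta$. Hence $\delta(\tau)\to\delta_\infty$.

In case (i), and for soft Muon, $\Psi'(0)=\mathscr V'(1)/\mathscr V(1)$ lies in $(1,\infty)$. Together with (4), this gives the threshold.

In cases (ii) and (iii), $\Psi'(0)=\infty$. So $\delta_\infty>0$ for every $h$, and
$$k(\theta_\infty\delta_\infty)=1/\theta_\infty,\qquad\theta_\infty\sim\frac{h\mathscr V(1)}{2\sigma\mathscr D}\quad\text{as }h\downarrow0.$$
In case (iii), (5) gives $\delta_\infty\asymp\theta_\infty\asymp h$. In case (ii), it gives
$$\log\frac1{\theta_\infty\delta_\infty}\sim\frac{\pi^2\phi}{8J\theta_\infty}\sim\frac{\pi^2\sigma\mathscr D}{4Jh}.$$
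The term $\log(1/\theta_\infty)$ is of lower order, which proves the stated asymptotic.

It remains to show that $h_c\to0$ as $\psi\to\phi<1$. Theorem 4 holds along every sequence of dimensions with the given limiting ratios. A diagonal argument therefore shows that $\mathscr D$ and $\mathscr V(q)$ are continuous in $(\phi,\psi)$. Since $\Psi'(0)\ge\Psi(\epsilon)/\epsilon$ for each $\epsilon\in(0,1]$, (5)(ii) forces $\Psi'(0)\to\infty$ as $\psi\to\phi$. The claim follows from (4). ∎
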